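# FREE MATERIAL DESIGN OF CONVEX CONTACT LAWS ON A FLAT FACE WITH COULOMB FRICTION

Claude

*Autonomous unpublished manuscript*

*Abstract.* A clamped linearly elastic body in two or three dimensions has, on a separate flat face, unilateral contact with Coulomb friction of arbitrary coefficient and nonnegative gap. We change its material only near this face and near one line joining the face to the clamped part. The moduli remain bounded, but not uniformly coercive. We prove that every nonnegative convex, positively 2-homogeneous contact potential with forces in the friction cone can be approximated in this way. Equilibria exist, and all of them are close to the solution of the convex problem. This holds uniformly for bounded loads acting away from the modified zone, and for any prescribed finite number of load steps. For zero gap, no other convex, local, position-independent potential can be obtained. As a consequence, multi-load free material optimization with static Coulomb friction has the optimal value of a convex saddle-point problem. Finite element convergence is proved for its plane single-load case.

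*Keywords*: material optimization, Coulomb friction, unilateral contact, thin layers, finite elements

*MSC 2020*: 74M10, 74M15, 74P05, 49J45, 65N30

## 0. Introduction

Free material optimization takes the whole elasticity tensor as the design variable. If the body rests on a frictionless obstacle, the search for the stiffest design is a saddle-point problem. Its finite element approximation was analyzed by Mach [17], and conic formulations can be found in [5], [14]. This theory depends on the fact that the equilibrium minimizes the energy.

Coulomb friction has no such principle. The classical existence theory requires a small friction coefficient (cf. [19], [10], and [4] for recent results in the plane). Equilibria need not be unique [13], and they depend on the loading history. Optimal design with Coulomb friction has therefore been treated mainly as a discrete nonconvex problem (cf. [6]). Drucker [9] bounded frictional limit loads by means of a convex *associated* law, in which sliding forces the surfaces apart. This is a different law from Coulomb's. Another associated model was proposed recently in [21].

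This article asks what the free choice of material can do to the contact law itself. Without contact, the attainable tensors and energies were determined by Milton and Cherkaev [18] and by Camar-Eddine and Seppecher [8]. For friction, particular effective laws have been derived for bristles [12] and realized by designed asperities [2]. Ballard and Iurlano [3] showed that homogenization of the friction coefficient in plane steady sliding returns Coulomb's law. We know of no earlier characterization of the convex laws that material design can produce.

We give one for a flat contact face separated from the clamped and loaded parts of the boundary. Theorem 1.1 approximates every nonnegative convex 2-homogeneous potential with forces in the friction cone. The frictionless law and Drucker's law are two examples. One material serves a whole bounded family of loads, all equilibria, and all histories with a prescribed number of steps. Theorem 1.2 shows that, for zero gap, the list of convex, local, position-independent laws is complete.

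The construction has two parts. A thin sole, held by a weak tether, is kept from slipping and supports the body through oblique fibres (Secs. 2 and 3). A periodic layer of small levers above it produces the prescribed potential (Sec. 4). The use of rank-one materials as linkages comes from [18], [8], and limits of soft layers are classical (cf. [15]). The central estimate, Proposition 3.1, concerns the slip of the sole. Sec. 5 proves the converse, and Sec. 6 returns to the problem of [17].

Curved faces, time-continuous evolutions and uniqueness of the Coulomb equilibrium are not treated.

## 1. Mathematical formulation

Let $\Omega\subset\mathbb R^N$, $N\in\{2,3\}$, be a bounded Lipschitz domain. Its boundary contains disjoint relatively open parts $\Gamma_0\ne\emptyset$ (clamped), $\Gamma_f$ (loaded) and $\Gamma_c$ (contact). The rest is traction free. We write $x=(x',x_N)$, $v=(v',v_N)$ and $\nu=(0,\dots,0,1)$.

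**Assumption.** There are $r>0$ and open coordinate rectangles (intervals if $N=2$) $\Gamma_c\Subset Q\Subset Q^+$ in $\{x_N=0\}$ such that
$$\Omega\cap\big(Q^+\times(-r,r)\big)=Q^+\times(0,r).$$
The closure of $Q^+\times(-r,r)$ does not meet $\overline\Gamma_0\cup\overline\Gamma_f$. The gap $g\ge0$ is a Lipschitz function supported in this box. The friction coefficient $F>0$ is an arbitrary constant.

Let $W:=\{\varphi\in H^1(\Omega):\varphi=0\text{ on }\Gamma_0\}$ and $V:=W^N$, and let $e(v)$ be the small strain tensor. A *material* is a bounded measurable field $E$ of symmetric positive semi-definite operators on symmetric matrices. It is *coercive* if $E\ge cI$ for some $c>0$. For a load $\ell\in V^*$ put
$$a(u,v):=\int_\Omega Ee(u):e(v)\,dx,\qquad \Pi(E,v):=\tfrac12a(v,v)-\ell(v).$$

Fix $\alpha_1<\alpha_2$ such that $Q\cap\{x_1<\alpha_1\}\neq\emptyset$ and $\overline\Gamma_c\subset\{x_1>\alpha_2\}$. Fix a simple polygonal line $\Sigma$ from a point of $\Gamma_0$ to a point of $Q\cap\{x_1<\alpha_1\}$, lying otherwise in $\Omega$. Its first segment is normal to the base of a local Lipschitz graph representation of $\Gamma_0$. It meets $\overline Q\times[0,r/2]$ only along its last segment, which is parallel to $\nu$. The material will be changed in the sets
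$$Z_\rho:=\{x\in\Omega:\operatorname{dist}(x,Z)<\rho\},\qquad Z:=\Sigma\cup\overline Q .$$

Each component of $\Omega\setminus Z$ is adjacent to an open part of $\Gamma_0$. For $N=3$ there is one component; for $N=2$, follow a side of $\Sigma$. Korn's inequality [20] along chains of Lipschitz subdomains therefore gives, for each $\rho>0$, numbers $\rho'>0$ and $C$ such that
$$\|v\|_{H^1(\Omega\setminus Z_\rho)}\le C\|e(v)\|_{L^2(\Omega\setminus Z_{\rho'})},\qquad v\in V.\tag{1.1}$$
For $M\in\mathbb N$ let $\mathcal L_M$ be the set of loads
$$\ell(v)=\int_{\Gamma_f}f\cdot v+\int_\Omega f_0\cdot v,\qquad \|f\|_{L^2}+\|f_0\|_{L^2}\le M,\quad f_0=0\text{ in }Z_{1/M}.$$

### 1.1. Coulomb friction

The normal and tangential reactions of $u\in V$ are
$$p(\varphi):=a(u,\varphi\nu)-\ell(\varphi\nu),\qquad q(\psi):=a(u,(\psi,0))-\ell((\psi,0)),$$
where $\varphi\in W$ and $\psi\in W^{N-1}$. Let $\zeta\in W^{N-1}$ be the previous tangential displacement. We call $u$ an *equilibrium from* $\zeta$ if $u_N+g\ge0$ on $\Gamma_c$ and
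$$p(\varphi)\ge0\ \text{ whenever }\varphi\ge0\text{ on }\Gamma_c,\qquad |q(\psi)|\le Fp(|\psi|)\ \text{ for all }\psi,\tag{1.2}$$
$$q(u'-\zeta)=-Fp(|u'-\zeta|),\tag{1.3}$$
$$p(u_N+g)=0.\tag{1.4}$$
This is the usual incremental Signorini problem with local Coulomb friction. By (1.2), $p$ and $q$ are functionals on $H^{1/2}(\Gamma_c)$, whose Slobodeckij norm is denoted by $\|\cdot\|_{1/2}$.

The equilibrium is *static* if $\zeta=0$. An *evolution* under loads $\ell_1,\dots,\ell_k$ is a sequence $u^0=0,u^1,\dots,u^k$ in which $u^i$ is an equilibrium for $\ell_i$ from $(u^{i-1})'$.

### 1.2. Convex contact laws

A *potential* is a convex lower semicontinuous function $J:\mathbb R^N\to[0,\infty]$ with $J(0)=0$. Put
$$\Psi_J(v):=\int_{\Gamma_c}J(v+g\nu)\,dx',\qquad \mathcal K:=\{\xi:\xi_N\ge F|\xi'|\}.$$
We call $J$ *realizable* if
$$J(\lambda\xi)=\lambda^2J(\xi)\quad(\lambda>0),\qquad J=0\ \text{ on }\mathcal K.$$
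The indicator function of $\{\xi_N\ge0\}$ gives frictionless contact. The indicator function of $\mathcal K$ gives Drucker's law.

Let $E$ be coercive, and let $\Psi:V\to[0,\infty]$ be convex and lower semicontinuous with $\Psi(0)=0$. Denote by $\hat u_\ell$ the minimizer of $\Pi(E,\cdot)+\Psi$ and by $\pi_\ell$ the minimum. Both depend continuously on $\ell\in V^*$. The *error* of a state $u$ of a material $E'$ under the load $\ell$, relative to $(E,\Psi)$, is
$$\|e(u-\hat u_\ell)\|_{L^2(\Omega\setminus Z_{1/M})}+|\Pi(E',u)-\pi_\ell|.\tag{1.5}$$

**Theorem 1.1.** *Let $E$ be coercive, let $J$ be realizable, and let $\bar t>0$, $M\in\mathbb N$. There is a coercive material $E'$ with the following properties.*

(i) *$E'=E$ outside $Z_{1/M}$, and $\operatorname{tr}E'\le\bar t$ wherever $E'\neq E$.*

(ii) *For each $\ell\in\mathcal L_M$ and each $\zeta$ there is an equilibrium of $E'$ from $\zeta$.*

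(iii) *In every evolution of $E'$ with at most $M$ steps and loads in $\mathcal L_M$, each state has error at most $1/M$ relative to $(E,\Psi_J)$ and the current load.*

**Theorem 1.2.** *Let $g=0$, let $J$ be a potential, and let $E$ be coercive. Let uniformly bounded materials $E_n$ converge to $E$ a.e. Suppose that for each $\ell\in\bigcup_M\mathcal L_M$ static equilibria of $E_n$ exist for large $n$, and that every sequence $u_n$ of them satisfies $\ell(u_n)\to\ell(\hat u_\ell)$, where $\hat u_\ell$ belongs to $(E,\Psi_J)$. Then $J$ is realizable.*

By (1.1), the materials of Theorem 1.1 satisfy these hypotheses as $M\to\infty$. Thus the two theorems give a characterization when $g=0$.

### 1.3. A convergence criterion

Fix $M$ and $(E,\Psi)$. Let $E_n=E$ outside $Z_{r_n}$, where $r_n\to0$. Let $\ell_n\in\mathcal L_M$, and let $u_n\in V$ have bounded elastic energies in $E_n$. By (1.1) and compactness we may pass to a subsequence such that $\ell_n\to\ell$ in $V^*$, $u_n\rightharpoonup u$ in $H^1(\Omega\setminus Z_\rho)$ for all $\rho>0$, and $\ell_n(u_n)\to\ell(u)$. Moreover, $e(u)\in L^2(\Omega\setminus Z)$.

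**Lemma 1.1.** *Suppose that $u\in V$ and*

(a) *$\liminf\frac12\int_{Z_\rho}E_ne(u_n):e(u_n)\ge\Psi(u)$ for all $\rho>0$;*

(b) *$\limsup\Pi(E_n,u_n)\le\pi_\ell$.*

*Then the errors (1.5) of $u_n$ tend to zero.*

Proof. Use weak lower semicontinuity in $\Omega\setminus Z_\rho$ and (a), and let $\rho\to0$. This gives $\liminf\Pi(E_n,u_n)\ge\Pi(E,u)+\Psi(u)$. By (b), $u=\hat u_\ell$ and the energies converge. Using (a) again, we obtain
$$\limsup\int_{\Omega\setminus Z_\rho}Ee(u_n-u):e(u_n-u)\le\int_{Z_\rho}Ee(u):e(u).$$
As $\rho$ decreases to zero, the left side is nondecreasing and the right side tends to zero. $\square$

## 2. The coating and existence of a solution

### 2.1. Construction

Fix a coercive $E$ and a smooth field $\beta_0:Q\to\mathbb R^{N-1}$, $|\beta_0|\le F$, with compact support in $Q\cap\{x_1>\alpha_2\}$. For small heights, the formula $x=(y+t\beta_0(y),t)$ defines coordinates $(y,t)$ over $Q$, and $|t\nabla\beta_0|\le1/2$. Put
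$$\beta(x):=\beta_0(y),\qquad d:=(\beta,1),\qquad v_d:=v\cdot d.$$
Then $\partial_t=d\cdot\nabla$ and $\partial_td=0$. Hence
$$e(v)d\cdot d=\partial_tv_d,\qquad s(v):=2(e(v)d)'=\partial_tv'+\nabla'v_d-(\partial_i\beta\cdot v')_{i<N}.\tag{2.1}$$
Let $e'(v)$ be the tangential block of $e(v)$. The quantities $e'(v)$, $\partial_tv_d$ and $s(v)/2$ are the components of $e(v)$ in an oblique basis. The sum of their squares is comparable to $|e(v)|^2$, with constants depending only on $F$.

The parameters $c,\mu\in(0,1]$ will depend only on $F$, $N$ and $\bar t$. The parameters $h,\delta,\varepsilon$ are small, and
$$\delta\le h^2,\qquad\delta^{3/5}\le\mu,\qquad\varepsilon\le c.$$
Put $Q_1:=Q\cap\{x_1>\alpha_1\}$. Let $m(y):=\mu$ for $y_1>\alpha_2$ and $m(y):=\delta^{3/5}$ otherwise. The material $E_{h\delta\varepsilon}$ is defined by its quadratic form in four regions.

1. In the *bulk* $B:=\Omega\setminus\overline Z_{2h}$ it is $E$.
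2. In the *sole* $L:=Q_1\times(0,h)$ it is
$$c\big(|e'(v)|^2+m(\partial_tv_d)^2+\delta|s(v)|^2\big).\tag{2.2}$$
The corresponding bilinear form on $L$ is denoted by $a_L$.
3. In the *anchor* $A:=(Q\setminus\overline Q_1)\times(0,h)$, and in the balls of radius $h$ centered at the inner vertices of $\Sigma$, it is $c|e(v)|^2$. The balls and the box $S:=Q\times(0,h)$ are called *blocks*.
4. In the rest of $Z_{2h}$ it is $\varepsilon|e(v)|^2$, plus the contributions of the bundles below.

A *bundle* is a region filled with disjoint segments, called fibres. The fibre with label $y$ has a direction $d(y)$ and a parameter $t\in(0,l(y))$, with $\partial_t=d\cdot\nabla$. The bundle contributes $c\iint m(\partial_tv_d)^2\,dt\,dy$, which is the energy of a rank-one material. We use three kinds.

- The *contact bundle* is $Q_1\times(h,2h)$, with $d$ and $m$ as above.
- The *tether bundles* join consecutive members of the chain formed by $\Gamma_0$, the balls and $A$. Along each segment of $\Sigma$ we take $N$ thin bundles of parallel fibres with linearly independent directions. They are so close to the segment that they are mutually disjoint and meet their two end surfaces transversally.
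- *Stitches* are used only for $N=2$. On each segment of $\Sigma$, omit the parts within $\sqrt h$ of its ends. Divide the rest into intervals of length $\sqrt h$, labelled cyclically $+,0,-,0$. Through the points of the intervals $\pm$, draw fibres across $Z_{2h}$, from $B$ to $B$, at the angle $\pm\pi/4$ to the normal.

For the last two kinds, $|d|=1$, $m=1$, and $y$ is an orthogonal transverse coordinate. For small $h$, the only intersections of bundles are transversal crossings of a stitch with a tether bundle. We choose $c$ so small that the trace of the new material is at most $\bar t$.

**Lemma 2.1.** *Every field $v$ that is smooth on the closed blocks has a Lipschitz extension $\tilde v$ which vanishes on $\overline B\cup\Gamma_0$ and for which $\tilde v_d$ is affine along each fibre.*

Proof. Let $v^0$ be a smooth extension vanishing on $\overline B\cup\Gamma_0$. Let $\mathcal C$ be the union of this set and the closed blocks. On the $i$-th bundle, let $\theta_i$ be the affine interpolant of the end values of $v^0\cdot d_i$, minus $v^0\cdot d_i$. This function is Lipschitz, and transversality gives $|\theta_i|\le C\operatorname{dist}(\cdot,\mathcal C)$. It therefore has a Lipschitz extension vanishing on $\mathcal C$.

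A partition of unity gives Lipschitz fields $n_i$ such that $n_i\cdot d_i=1$ on the $i$-th bundle and $n_i\cdot d_j=0$ on every other bundle $j$. Take $\tilde v=v^0+\sum_i\theta_in_i$. $\square$

### 2.2. Compactness

From now on, $h$ is so small that (1.1) gives
$$|\ell(v)|\le C_M\|e(v)\|_{L^2(B)},\qquad\ell\in\mathcal L_M.$$
Reactions satisfying (1.2) can be evaluated on extensions supported in $\overline L$. Hence
$$|p(\varphi)|\le C_h\,a(u,u)^{1/2}\|\varphi\|_{1/2},\tag{2.3}$$
where $C_h$ does not depend on $\delta$ or $\varepsilon$.

**Lemma 2.2.** *If $\mu$ is small enough, depending only on $F$ and $N$, the following holds for fixed $h,\delta$. Let $u^k\in V$ satisfy (1.2), (1.3) and $p^k(u^k_N+g)\le0$, with data $\varepsilon_k$, $\zeta^k$ and $\ell_k\in\mathcal L_M$. Suppose that $u^k\rightharpoonup u$ in $H^1(L)$, $\zeta^k\to\zeta$ in $H^{1/2}(\Gamma_c)$, and $u_N+g\ge0$ on $\Gamma_c$. Then $u^k\to u$ in $H^1$ near $\overline\Gamma_c$, the reactions converge, and the limits satisfy (1.2)–(1.4).*

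Proof. *Step 1.* Let $\eta\ge0$ be a cutoff function equal to $1$ near $\overline\Gamma_c$, vanishing for $y_1\le\alpha_2$ and near the top and sides of $L$. Extend $\zeta^k$ so that the extensions converge in $H^1(L)$. Put
$$v^k:=u^k-u,\quad U^k:=\eta((u^k)'-\zeta^k),\quad U:=\eta(u'-\zeta),\quad\psi^k:=|U|-|U^k|.$$
Then $\psi^k\rightharpoonup0$ in $H^1(L)$. The hypotheses and the compact embedding into $L^2(L)$ give
$$a_L(\eta v^k,\eta v^k)=p^k(v^k_N)+q^k((v^k)')+o(1)\le Fp^k(\psi^k)+o(1).$$
Let $\lambda:=\delta/\sqrt\mu\le1$ and $\varphi^k(y,t):=\psi^k(y,\lambda t)$. The function $\eta\varphi^k$ has the same trace on $\Gamma_c$ as $\psi^k$, and $\varphi^k\rightharpoonup0$. Thus
$$a_L(\eta v^k,\eta v^k)\le F\,a_L(\eta v^k,\varphi^k\nu)+o(1).\tag{2.4}$$

*Step 2.* Put $b(\psi):=\iint(|\nabla_y\psi|^2+\delta|\partial_t\psi|^2)\,dy\,dt$. In this step $C$ depends only on $F$ and $N$. By (2.1), (2.2) and a change of variables,
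$$a_L(\varphi^k\nu,\varphi^k\nu)\le Cc\iint\Big(\mu\lambda|\partial_t\psi^k|^2+\frac\delta\lambda|\nabla_y\psi^k|^2\Big)=Cc\sqrt\mu\,b(\psi^k).$$
Weak convergence gives
$$b(\psi^k)=b(|U^k|)-b(|U|)+o(1),\qquad b(U^k-U)=b(U^k)-b(U)+o(1).$$
The difference $b(U)-b(|U|)$ is the integral over $\{U\ne0\}$ of the weighted squares of the derivatives of $U$ projected onto $U^\perp$. Along a subsequence the projections for $U^k$ converge a.e. on this set, so the difference is weakly lower semicontinuous. Hence $b(\psi^k)\le b(U^k-U)+o(1)$. (This splitting is in the spirit of [7].)

Korn's inequalities in the horizontal planes and in the half-space give
$$c\,b(\eta(v^k)')\le Ca_L(\eta v^k,\eta v^k).$$
Thus (2.4) yields $X\le CF\mu^{1/4}X$ for $X:=\limsup a_L(\eta v^k,\eta v^k)$. For small $\mu$ we get $X=0$. The reactions then converge in the dual of $H^{1/2}(\Gamma_c)$, and the remaining assertions follow. $\square$

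We fix such a $\mu$.

**Theorem 2.1.** *For each $\ell\in\mathcal L_M$ and each $\zeta$, the material $E_{h\delta\varepsilon}$ has an equilibrium from $\zeta$.*

Proof. For $k\in\mathbb N$ and $0\le P\in L^2(\Gamma_c)$, let $u$ minimize
$$\Pi(E_{h\delta\varepsilon},v)+\frac k2\int_{\Gamma_c}(v_N+g)_-^2+F\int_{\Gamma_c}P|v'-\zeta|.$$
Comparison with $v=(\zeta,0)$ bounds $\|u\|_V$ and the penalty term independently of $P$ and $k$. The map $P\mapsto k(u_N+g)_-$ is continuous and has relatively compact range in $L^2(\Gamma_c)$. By Schauder's theorem it has a fixed point.

The corresponding $u^k$ satisfies (1.2), (1.3) and $p^k(u^k_N+g)\le0$. A weak cluster point satisfies $u_N+g\ge0$ on $\Gamma_c$. Lemma 2.2 shows that it is an equilibrium. $\square$

## 3. Removal of the slip

We need an estimate of a mixed product. On a rectangle in the $(y,t)$-plane write $\|\varphi\|_y:=\|\varphi\|_{L^2}+\|\partial_y\varphi\|_{L^2}$, and define $\|\varphi\|_t$ in the same way.

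**Lemma 3.1.** *For $\varphi,\psi\in H^1$,*
$$\Big|\iint\partial_t\varphi\,\partial_y\psi\Big|\le C\|\varphi\|_y^{2/5}\|\varphi\|_t^{3/5}\|\psi\|_y^{3/5}\|\psi\|_t^{2/5}.$$

Proof. Extend both functions to the plane by reflections and a cutoff. This is bounded in each of the two norms separately. By the Fourier transform and Hölder's inequality,
$$\|\partial_t\varphi\|_{H^{2/5}_y\otimes H^{-2/5}_t}\le C\|\varphi\|_y^{2/5}\|\varphi\|_t^{3/5},\qquad\|\partial_y\psi\|_{H^{-2/5}_y\otimes H^{2/5}_t}\le C\|\psi\|_y^{3/5}\|\psi\|_t^{2/5}.$$
These two spaces are dual. Multiplication by the characteristic function of an interval is bounded in $H^\sigma(\mathbb R)$ for $|\sigma|<1/2$ (cf. [16]). Hence multiplication by that of the rectangle is bounded in both spaces. $\square$

**Proposition 3.1.** *For fixed small $h$ and any $\tau>0$ there are $\delta,\varepsilon$ with the following property. Each state $u$ of each evolution of $E_{h\delta\varepsilon}$ with at most $M$ steps and loads in $\mathcal L_M$ satisfies $\|u'\|_{1/2}\le\tau$.*

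Proof. Constants denoted by $C$ may depend on $h$, $M$ and the fixed data, but not on $\delta,\varepsilon$.

*Step 1. The limit $\varepsilon\to0$.* Conditions (1.2)–(1.4) and $g\ge0$ give $a(u,u)\le\ell(u)+Fp(|\zeta|)$. By (2.3),
$$a(u,u)^{1/2}\le C(1+\|\zeta\|_{1/2}).\tag{3.1}$$
By (1.1) and Korn's inequality, the energy controls $u$ in $H^1(D)$, where $D:=Q_1\times(2h,r/2)\subset B$.

Let $[v_d]$ be the difference of the end values of $v_d$ on a fibre. Let $a_*$ be the sum of the forms of the blocks and the forms
$$c\int m\,[u_d][v_d]\,l^{-1}\,dy$$
of the contact and tether bundles. The Cauchy–Schwarz inequality gives $a_*(u,u)\le a(u,u)$. Let $T$ be the part of $a_*$ belonging to $A$, the balls and the tether bundles.

The form $T$ is coercive in $H^1$ of $A$ and the balls. By Korn's inequality and compactness, it suffices to check that its kernel is trivial. A field in the kernel is a rigid motion $b+\mathsf Wx$ on each of these sets. Suppose it vanishes on the preceding member of the chain. Then $(b+\mathsf Wx)\cdot d=0$ on an open set of fibres, for $N$ independent directions $d$. Thus $\mathsf W=0$ and $b=0$. Induction from $\Gamma_0$ proves the claim.

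For fixed $\delta$, the energy therefore controls $u$ in $H^1$ of $D$ and all blocks. By (3.1), evolutions with at most $M$ steps are bounded there uniformly in $\varepsilon$.

Take any sequence of such evolutions with $\varepsilon\to0$ and pass to weak limits. Apply Lemma 2.2 to the successive load steps. The traces on $\Gamma_c$ converge strongly, and the limits satisfy (1.2)–(1.4). For the extension in Lemma 2.1 we have $\ell(\tilde v)=0$ and
$$a(u,\tilde v)=a_*(u,v)+O(\sqrt\varepsilon).$$
By density, each limit state satisfies
$$a_*(u,v)=p(v_N)+q(v')\tag{3.2}$$
for all $v$ that are $H^1$ on the blocks and zero on $B$. As long as $\|\zeta\|_{1/2}\le1$, it also satisfies
$$a_*(u,u)+\|u\|^2_{H^1(D)}\le C.\tag{3.3}$$
It suffices to prove $\|u'\|_{1/2}\le\min\{1,\tau/2\}$ for all such limit evolutions when $\delta$ is small. A contradiction argument then supplies $\varepsilon$.

*Step 2. A test field.* For a field $v$ on the blocks, let $\vartheta(v)$ be an extension of $v_N|_A$ to $S$, obtained by reflections and a cutoff. It depends linearly on $v$, vanishes for $x_1\ge\alpha_2$, and satisfies $\|\vartheta(v)\|_{H^1(S)}\le C\|v\|_{H^1(A)}$. Define $z(v):=v$ on $A$ and the balls, $z(v):=0$ on $B$, and
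$$z(v):=(v',\,\vartheta(v)-\beta\cdot v')\quad\text{in }L.$$
Then $z(v)\in H^1(S)^N$ and $z(v)_d=\vartheta(v)$ in $L$.

Let $u$ be a limit state satisfying (3.3), and let $\bar u$ be the preceding one. Then $\zeta=\bar u'$, and (3.2), (1.3) and $|\beta|\le F$ give
$$a_*(u,z(u-\bar u))=-p\big(F|u'-\zeta|+\beta\cdot(u'-\zeta)\big)\le0.\tag{3.4}$$

Introduce the symmetric nonnegative form
$$b_*(u,v):=T(u,v)+c\int_L\big(e'(u):e'(v)+\delta\,\partial_tu'\cdot\partial_tv'\big)\,dx,$$
and put $Y(v):=b_*(v,v)^{1/2}$. The coercivity of $T$ and Korn's inequality in the horizontal sections of $S$ yield
$$\|v\|_{H^1(A)}+\|v'\|_{L^2(L)}+\|\nabla'v'\|_{L^2(L)}+\sqrt\delta\,\|\partial_tv'\|_{L^2(L)}\le CY(v).\tag{3.5}$$

*Step 3. The remainder.* We claim that
$$|a_*(u,z(v))-b_*(u,v)|\le C\delta^{7/25}Y(v).\tag{3.6}$$
Write $w:=u_d$; unmarked norms are in $L^2(L)$. By (3.3) and Korn's inequality in $S$,
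$$\|u\|_{H^1(L)}+\|s(u)\|\le C\delta^{-1/2},\qquad Y(u)\le C.$$
In the sole and the contact bundle we have $m\ge\delta^{3/5}$, and $w(\cdot,2h)$ is bounded in $L^2(Q_1)$. Hence
$$\|w\|+\|\partial_tw\|\le C\delta^{-3/10}.\tag{3.7}$$

The terms of $a_*(u,z(v))$ containing $m$ are supported where $m=\delta^{3/5}$, because $z(v)_d=\vartheta(v)$. They are bounded by $C\delta^{3/10}Y(v)$.

By (2.1) and (3.5), $s(z(v))=\partial_tv'+R$ with $\|R\|\le CY(v)$. The remaining terms in (3.6) are therefore
$$c\delta\int_L\Big(s(u)\cdot R-(\partial_i\beta\cdot u')_{i<N}\cdot\partial_tv'+\nabla'w\cdot\partial_tv'\Big)\,dx.$$
The first two are bounded by $C\sqrt\delta\,Y(v)$.

In the coordinates $(y,t)$, the third is a sum of terms $\delta\iint\kappa\,\partial_tv_i\,\partial_{y_j}w$ with smooth coefficients $\kappa$. Replacing $\kappa\partial_tv_i$ by $\partial_t(\kappa v_i)$ costs at most $C\sqrt\delta\,Y(v)$. Now apply Lemma 3.1 in the variables $(y_j,t)$, and Hölder's inequality in the other variable if $N=3$. By (3.5) and (3.7), the result is at most
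$$C\delta\;Y(v)^{2/5}\big(\delta^{-1/2}Y(v)\big)^{3/5}\big(\delta^{-1/2}\big)^{3/5}\big(\delta^{-3/10}\big)^{2/5}=C\delta^{7/25}Y(v).$$
This proves (3.6).

*Step 4. Conclusion.* By (3.4) and (3.6),
$$Y(u)^2-Y(\bar u)^2+Y(u-\bar u)^2=2b_*(u,u-\bar u)\le C\delta^{7/25}Y(u-\bar u).$$
Thus $Y(u)^2\le Y(\bar u)^2+C\delta^{14/25}$. Reflection and the Fourier transform in $y$ give the trace inequality
$$\|u'\|_{1/2}^2\le C\big(\|u'\|+\|\nabla'u'\|\big)\big(\|u'\|+\|\partial_tu'\|\big)\le C\delta^{-1/2}Y(u)^2.$$
Starting from $u^0=0$, we obtain $\|(u^i)'\|_{1/2}^2\le Ci\,\delta^{3/50}$. For small $\delta$ this keeps $\|\zeta\|_{1/2}\le1$ throughout the induction and proves the required bound. $\square$

The coating thus turns Coulomb friction into frictionless contact in the direction $d$. Let $\Psi^{\beta_0}$ be the indicator function of the set
$$\{v\in V:\ v\cdot d+g\ge0\text{ on }\Gamma_c\}.$$

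**Theorem 3.1.** *Let $\sigma>0$. There are arbitrarily small $h$, and corresponding $\delta,\varepsilon$, such that every state of every evolution of $E_{h\delta\varepsilon}$ with at most $M$ steps and loads in $\mathcal L_M$ has error at most $\sigma$ relative to $(E,\Psi^{\beta_0})$.*

Proof. Let $h_n\to0$. Choose $\tau_n\to0$ with $C_{h_n}\tau_n\to0$, where $C_h$ comes from (2.3). Let $E_n$ be given by Proposition 3.1, and let $u_n$ be arbitrary states as in the statement. We verify the hypotheses of Lemma 1.1.

*Step 1. The upper bound.* If $v'=0$ and $v_N+g\ge0$ on $\Gamma_c$, then (1.2) and (1.4) give
$$a(u_n,v-u_n)-\ell_n(v-u_n)\ge-Fp_n(|u_n'|)\ge-o(1)\,a(u_n,u_n)^{1/2}.\tag{3.8}$$
The choice $v=0$ bounds the energies. We may therefore select $u$ and $\ell$ as in Sec. 1.3.

Let $\Psi^{\beta_0}(v)=0$. Take a cutoff $\chi$ equal to $1$ on $\Gamma_c$ and supported in $Q\cap\{y_1>\alpha_2\}$. Put
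$$v_n:=v-\chi(y)(1-t/h_n)_+\,(v',-\beta\cdot v').$$
This field is admissible in (3.8), equals $v$ outside the sole, and has $(v_n)_d=v_d$. Its energy in the sole is at most
$$C(1+\delta_nh_n^{-2})\|v\|_{H^1(L)}^2\to0.$$
Thus $\Pi(E_n,v_n)\to\Pi(E,v)$. Convexity and (3.8) give (b).

*Step 2. The limit belongs to $V$.* We use Korn's theorem in the following form: on a bounded Lipschitz domain, a locally $H^1$ field with square integrable strain belongs to $H^1$.

Cut a small ball about a point of $\Sigma\cap\Omega$ into convex pieces by hyperplanes containing the adjacent segments. Then $u$ is $H^1$ in each piece, and the traces agree off $\Sigma$. For $N=3$ this shows that $u$ is $H^1$ in the ball.

For $N=2$, take a compact interval $I$ inside a segment of $\Sigma$ and one of the two stitch directions $d$. Let $I_n\subset I$ be the points on the corresponding stitches. The energy controls $e(u_n)d\cdot d$ in the stitches and in $B$. For fixed small $\tau$ it follows that
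$$\int_{I_n}\big|(u_n(x+\tau d)-u_n(x-\tau d))\cdot d\big|^2\le C\tau .$$
The traces at distance $\tau$ converge strongly in $L^2$, and the characteristic functions of $I_n$ converge weakly* to $1/4$. Let $n\to\infty$ and then $\tau\to0$. The jump of $u\cdot d$ vanishes for both directions, so $u$ has no jump.

In either dimension, $u$ is locally $H^1$ in $\Omega$ and $e(u)\in L^2(\Omega)$. Hence $u\in V$.

*Step 3. The constraint.* On $\Gamma_c$ we have $(u_n)_d+g\ge-F|u_n'|$, and the right side tends to zero in $L^2$. The energy controls $\partial_t(u_n)_d$ along the lines $y=\text{const}\in\Gamma_c$, through the sole, the contact bundle and the bulk, uniformly in $n$. Consequently,
$$\|(u_d(\cdot,\tau)+g(\cdot,0))_-\|_{L^2(\Gamma_c)}\le C\sqrt\tau .$$
Letting $\tau\to0$ gives $\Psi^{\beta_0}(u)=0$, which is (a). $\square$

## 4. Approximation of a prescribed potential

From now on only convex problems occur.

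### 4.1. A periodic layer

Let $\mathbb A(y,t)$ be a coercive material on $\mathbb R\times(0,2)$ which is $\Lambda$-periodic in the scalar variable $y$. Let $\beta(y)$ be smooth and $\Lambda$-periodic with $|\beta|\le F$, and put $d=(\beta,1)$. We identify $(y,t)$ with $(x_1,x_N)$ and consider periodic $H^1$ fields $w(y,t)\in\mathbb R^N$. Define
$$J_{\mathbb A,\beta}(\xi):=\min\Big\{\frac1{2\Lambda}\int_0^\Lambda\!\!\int_0^2\mathbb Ae(w):e(w)\ :\ w(\cdot,2)=0,\ \ (\xi+w(\cdot,0))\cdot d\ge0\Big\}.$$
This is a finite realizable potential.

For small $\omega>0$, let $E_\omega:=\omega\mathbb A(x_1/\omega,x_N/\omega)$ in the layer $Q\times(0,2\omega)$ and $E_\omega:=E$ elsewhere. Let $\beta_\omega$ be a field as in Sec. 2.1 that equals $\beta(x_1/\omega)$ on $\Gamma_c$.

**Lemma 4.1.** *As $\omega\to0$, the errors of the minimizers $u_\omega$ of $\Pi(E_\omega,\cdot)+\Psi^{\beta_\omega}$ relative to $(E,\Psi_{J_{\mathbb A,\beta}})$ tend to zero, uniformly on $\mathcal L_M$.*

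Proof. We use Lemma 1.1. Comparison with zero bounds the energies, and Korn's theorem shows that the limit $u$ belongs to $V$.

*Step 1. The lower bound.* Korn's inequality holds uniformly in the boxes $Q\times(2\omega,r/2)$. Hence $u_\omega(\cdot,2\omega)\to u(\cdot,0)$ in $L^2(Q)$. Put $\tilde u_\omega(x',t):=u_\omega(x',\omega t)$. Apply Korn's inequality on cubes of side $2\omega$, including the $L^2$ norm of the trace on the top face. It shows that $\tilde u_\omega$, $\partial_t\tilde u_\omega$ and $\omega\nabla'\tilde u_\omega$ are bounded in $L^2(\Gamma_c\times(0,2))$.

By two-scale compactness [1] in the variable $y=x_1/\omega$, a subsequence has a limit $u(x',0)+w(x';y,t)$, where $w$ is periodic and $H^1$ in $(y,t)$. The rescaled strains $\omega e(u_\omega)$ two-scale converge to $e(w)$, computed in $(y,t)$. Integration by parts in $t$ identifies the limits of the traces. Thus $w=0$ for $t=2$, and
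$$(u+g\nu+w)\cdot d(y)\ge0\quad\text{for }t=0.$$
Two-scale lower semicontinuity gives (a).

*Step 2. The upper bound.* The functional $\Psi_{J_{\mathbb A,\beta}}$ is continuous on $V$. It therefore suffices to consider fields $v$ whose trace is continuous on $\overline Q$. Put $\xi:=v+g\nu$ on $Q$.

Take smooth functions $\theta_k\ge0$ with small supports near points $x^k\in\Gamma_c$, such that $\sum\theta_k\le1$ with equality on $\Gamma_c$. Let $w_k$ be the cell minimizer for $\xi(x^k)$, and put
$$w(x';y,t):=\sum_k\theta_k(x')\big(w_k(y,t)+\sigma(2-t)\nu\big).$$
For given $\sigma>0$ and sufficiently small supports, the field $v_\omega:=v+w(x';x_1/\omega,x_N/\omega)$, with the second term extended by zero, satisfies the constraint. By periodic averaging and convexity,
$$\limsup\Pi(E_\omega,v_\omega)\le\Pi(E,v)+\sum_kJ_{\mathbb A,\beta}(\xi(x^k))\int_Q\theta_k+O(\sigma).$$
Shrinking the supports and letting $\sigma\to0$ gives (b). $\square$

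### 4.2. The lever

**Lemma 4.2.** *Let $r^1,\dots,r^k$ satisfy $|(r^i)'|\le Fr^i_N$. Then the function*
$$\tfrac12\max_i\,(-r^i\cdot\xi)_+^2$$
*is a locally uniform limit of potentials $J_{\mathbb A,\beta}$.*

Proof. *Step 1.* After a small perturbation, and repetition of a point if necessary, we may assume that $k\ge2$ and that the heights $r^i_N$ are positive and distinct. Join the points in the order of their heights. The resulting polygonal line has the form
$$y\mapsto(\beta(y),1)/y,\qquad0<c_-\le y\le c_+,$$
with $\beta$ continuous and $|\beta|\le F$. A linear function attains its maximum on this line at a vertex. Approximate $\beta$ uniformly by a smooth field of period $\Lambda:=3c_+$, still bounded by $F$. It remains to approximate
$$J_\infty(\xi):=\tfrac12\max_{c_-\le y\le c_+}\big(-\xi\cdot d(y)/y\big)_+^2.$$

*Step 2.* In the cell $(0,\Lambda)\times(0,2)$ consider the sets
$$P:=[c_-,c_+]\times[0,1],\qquad U:=\{1<t<2\},\qquad\Delta:=\{(ty,t):c_-<y<c_+,\ 1<t<2\}.$$
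Let $X$ be the position vector in the $(y,t)$-plane, and let $X^\perp:=(-t,y)$. Define $\mathbb A_n$ by the form
$$n\big(1_P|e(w)|^2+1_\Delta(e(w)X\cdot X)^2\big)+\big(\kappa1_U+n^{-1}\big)|e(w)|^2.$$
For $N=3$ add $4n(e_{12}^2+e_{23}^2)$, which equals $n|\nabla w_2|^2$.

Fields of bounded energy vanishing at $t=2$ are bounded in $H^1$ of $U\cup P$. A weak limit as $n\to\infty$ has no antiplane component and equals a rigid motion $b+sX^\perp$ in $P$. In $\Delta$, its radial component is constant along rays from the origin and vanishes at $t=2$. Thus $b\cdot(y,1)=0$ for $c_-<y<c_+$, and $b=0$.

Every value of $s$ is possible: take $s\chi X^\perp$, where the cutoff $\chi$ equals $1$ on $P$ and vanishes near the top and sides of the cell. The least energy in $U$ under these constraints is a positive multiple of $\kappa s^2$. We choose $\kappa$ so that, with the factor $1/(2\Lambda)$, it is $s^2/2$.

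On the bottom of $P$ the contact condition reads $\xi\cdot d(y)+sy\ge0$. Minimization over $s$ gives
$$\liminf J_{\mathbb A_n,\beta}(\xi)\ge J_\infty(\xi).$$

*Step 3.* Take the optimal $s$ and the optimal field on $U\cup P$. Extend it to an in-plane periodic $H^1$ field $w$ that equals $s\chi X^\perp$ for $t<1/2$. The function $(\xi+w)\cdot d$ is Lipschitz on $\{t=0\}$ and nonnegative on the bottom of $P$. Adding
$$C(1-2t)_+\operatorname{dist}(\cdot,P+\Lambda\mathbb Z\times\{0\})\,\nu$$
with large $C$ makes $w$ admissible without changing it on $U\cup P$. Its energy is $J_\infty(\xi)+O(1/n)$. Pointwise convergence of finite convex functions is locally uniform. $\square$

### 4.3. Proof of Theorem 1.1

Since $J$ is realizable, $\sqrt{2J}$ is a nonnegative lower semicontinuous sublinear function. Hence
$$\sqrt{2J(\xi)}=\sup_{r\in\mathcal D}(-r\cdot\xi)$$
for a closed convex set $\mathcal D\ni0$. The condition $J=0$ on $\mathcal K$ means that $|r'|\le Fr_N$ on $\mathcal D$. Taking a dense sequence in $\mathcal D$, we see that $J$ is the increasing limit of functions $J_k$ of the form considered in Lemma 4.2.

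The minimizers and minima for $(E,\Psi_{J_k})$ converge to those for $(E,\Psi_J)$, uniformly on the compact set $\mathcal L_M$. Indeed, lower semicontinuity and monotone convergence identify the weak limits and the minima, and coercivity then gives strong convergence. The same conclusion holds for locally uniform convergence of finite 2-homogeneous potentials, since their differences are $o(1)|\xi|^2$.

We can therefore choose $\mathbb A,\beta$ so that replacing $J$ by $J_{\mathbb A,\beta}$ changes (1.5) by at most $1/(3M)$. Next choose $\omega$ so small that the error in Lemma 4.1 is at most $1/(3M)$, the layer lies in $Z_{1/M}$, and $\omega\operatorname{tr}\mathbb A\le\bar t$. Finally, apply Theorem 3.1 to $E_\omega$ and $\beta_\omega$, with $\sigma=1/(3M)$ and $2h<1/M$.

The resulting material satisfies (i) by construction, (ii) by Theorem 2.1, and (iii) by the triangle inequality. $\square$

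## 5. Necessity of the conditions

Let
$$K_F:=\{v\in V:\ v_N+g\ge F|v'|\text{ on }\Gamma_c\}.$$
For any material, any static equilibrium $u$ and any $v\in K_F$, conditions (1.2)–(1.4) give
$$a(u,v-u)-\ell(v-u)=p(v_N+g)+q(v')+Fp(|u'|)\ge0.\tag{5.1}$$
This is the elastic form of Drucker's comparison [9].

Proof of Theorem 1.2. Put $G(v):=\frac12a(v,v)+\Psi_J(v)$. Its conjugate $G^*$ is continuously differentiable on $V^*$, with derivative $\hat u_\ell$ at $\ell$, and $G^*(0)=0$.

Let $\ell\in\bigcup_M\mathcal L_M$ and $\lambda>0$. Since $g=0$, the field $\lambda u_n$ is a static equilibrium for $\lambda\ell$. The hypothesis gives $\ell(\hat u_{\lambda\ell})=\lambda\ell(\hat u_\ell)$. Integration in $\lambda$ yields
$$G^*(\lambda\ell)=\tfrac12\lambda^2\ell(\hat u_\ell).$$
The loads in question form a dense subspace of $V^*$, because a field annihilated by all of them vanishes a.e. Thus $G^*$, and hence $G$, is positively 2-homogeneous.

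Let $a_n$ be the form of $E_n$. Since $K_F$ is a cone, (5.1) gives $a_n(u_n,u_n)\le\ell(u_n)$ and $a_n(u_n,v)\ge\ell(v)$ for $v\in K_F$. Therefore
$$\ell(u_n)\ge2a_n(u_n,v)-a_n(v,v)\ge2\ell(v)-a_n(v,v).$$
In the limit, $G^*(\ell)\ge\ell(v)-\frac12a(v,v)$. By density this holds for all $\ell\in V^*$, so $G(v)\le\frac12a(v,v)$ on $K_F$.

Thus $\Psi_J$ is positively 2-homogeneous and vanishes on $K_F$. Fields with constant trace on $\Gamma_c$ show that $J$ is realizable. $\square$

## 6. Optimal design and its discretization

### 6.1. Optimal design of material

For $\bar t,\overline V>0$, let $\hat U_{\rm ad}$ be the set of materials with $\operatorname{tr}E\le\bar t$ and $\int_\Omega\operatorname{tr}E\le\overline V$, as in [17]. Consider finitely many tractions $f_i\in L^2(\Gamma_f)^N$, with potential energies $\Pi_i$. Let $\mathcal S_i(E)$ be the set of static Coulomb equilibria for $f_i$. Let $\mathcal A$ be the set of coercive $E\in\hat U_{\rm ad}$ for which all these sets are nonempty.

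**Theorem 6.1.** *The best-case and worst-case design problems have the same value:*
$$\sup_{E\in\mathcal A}\sum_i\sup_{u\in\mathcal S_i(E)}\Pi_i(E,u)=\sup_{E\in\mathcal A}\sum_i\inf_{u\in\mathcal S_i(E)}\Pi_i(E,u)=\max_{E\in\hat U_{\rm ad}}\sum_i\inf_{v\in K_F}\Pi_i(E,v).$$

Proof. Denote the last sum by $\Phi(E)$. It is concave and weakly* upper semicontinuous, so it has a maximizer $\tilde E$. By (5.1) and convexity, $\Pi_i(E,u)\le\Pi_i(E,v)$ for $u\in\mathcal S_i(E)$ and $v\in K_F$. Thus both suprema are at most $\Phi(\tilde E)$.

Choose $\kappa>0$ so that $\kappa I$ satisfies the constraints strictly. For $0<\theta<1$, the material $E^\theta:=(1-\theta)\tilde E+\theta\kappa I$ is coercive and satisfies the integral constraint strictly. By concavity, $\Phi(E^\theta)\to\Phi(\tilde E)$ as $\theta\to0$.

Apply Theorem 1.1 to $E^\theta$ and the indicator function of $\mathcal K$. For large $M$ the new material belongs to $\mathcal A$, because $|Z_{1/M}|\to0$. Its worst-case value tends to $\Phi(E^\theta)$. $\square$

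For one load, the reduction to the trace used in [17] remains valid. Let
$$U_{\rm ad}:=\Big\{\varrho:\ 0\le\varrho\le\bar t,\ \int_\Omega\varrho\le\overline V\Big\}.$$
The functional $\Pi(\varrho I,v)$ has a saddle-point $(\tilde\varrho,\tilde u)$ on $U_{\rm ad}\times K_F$ (cf. [11] and [17, Theorem 2.1]). Its value is the one in Theorem 6.1. The upper bound follows from $E\le(\operatorname{tr}E)I$. It is attained by
$$\tilde E=\tilde\varrho\,\frac{e(\tilde u)\otimes e(\tilde u)}{|e(\tilde u)|^2},$$
taken to be zero where $e(\tilde u)=0$. Indeed, $\tilde Ee(\tilde u)=\tilde\varrho\,e(\tilde u)$, so $\tilde u$ also minimizes $\Pi(\tilde E,\cdot)$ on $K_F$.

### 6.2. Galerkin approximation

**Assumption.** $N=2$, there is one load, and $\Omega$ is divided into squares of side $h\to0$. The sets $\overline\Gamma_0$ and $\overline\Gamma_c$ are unions of element edges.

Let $U_{{\rm ad},h}$ consist of the piecewise constant elements of $U_{\rm ad}$. Let $K_h$ consist of the continuous piecewise bilinear fields in $V$ that satisfy
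$$v_2+g\ge\pm Fv_1\quad\text{at the nodes of }\overline\Gamma_c.$$

**Theorem 6.2.** *The functional $\Pi(\varrho I,v)$ has saddle-points $(\tilde\varrho_h,\tilde u_h)$ on $U_{{\rm ad},h}\times K_h$. They are bounded in $L^\infty\times V$, and each weak\*–weak cluster point is a saddle-point on $U_{\rm ad}\times K_F$. The discrete values converge to the optimal value of the design problem with Coulomb friction.*

Proof. We follow the scheme of [17, Theorem 4.2].

*Step 1.* The function $F|v_1|-v_2$ is convex along each contact edge. For $v\in K_h$ it is therefore bounded by the nodal interpolant $I_hg$. By compactness of the trace, weak limits of elements of $K_h$ belong to $K_F$.

*Step 2.* Let $v\in K_F$, and let $\chi$ be a cutoff supported in the box of Sec. 1 and equal to $1$ near $\overline\Gamma_c$. The field $w:=\chi v+g\nu$ has trace in $\mathcal K$ on $\Gamma_c$.

Dilate $w$ slightly about the center of $\Gamma_c$ and mollify it in $x_1$. This preserves the constraint and makes the field continuous. Then reflect it, mollify it in both variables, and add a small multiple of $\chi\nu$. We obtain smooth approximations $w^\sigma\to w$ in $H^1$ with trace in $\mathcal K$ on $\overline\Gamma_c$.

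Approximate $(1-\chi)v$ by smooth fields $z^\sigma$ vanishing near $\overline\Gamma_0\cup\overline\Gamma_c$. Then $I_h(w^\sigma+z^\sigma-g\nu)\in K_h$. A diagonal choice gives $v_h\in K_h$ with $v_h\to v$ in $V$.

*Step 3.* Discrete saddle-points exist by the theorem quoted above. Comparison with a constant positive density and with $v=0$ bounds $\tilde u_h$. Let $(\tilde\varrho,\tilde u)$ be a cluster point. For $\varrho\in U_{\rm ad}$ let $\varrho_h$ be its elementwise average. Along the chosen subsequence,
$$\Pi(\varrho I,\tilde u)\le\liminf\Pi(\varrho_hI,\tilde u_h)\le\liminf\Pi(\tilde\varrho_hI,\tilde u_h),$$
$$\limsup\Pi(\tilde\varrho_hI,\tilde u_h)\le\lim\Pi(\tilde\varrho_hI,v_h)=\Pi(\tilde\varrho I,v).$$
These inequalities give the saddle-point property and convergence of the values. Theorem 6.1 identifies the limit. $\square$

## References

[1] *G. Allaire*: Homogenization and two-scale convergence. SIAM J. Math. Anal. *23* (1992), 1482–1518.

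[2] *A. Aymard, E. Delplanque, D. Dalmas, and J. Scheibert*: Designing metainterfaces with specified friction laws. Science *383* (2024), 200–204.

[3] *P. Ballard, F. Iurlano*: Homogenization of friction in a 2D linearly elastic contact problem. arXiv:2110.12762.

[4] *P. Ballard, F. Iurlano*: Existence results for the time-incremental elastic contact problem with Coulomb friction in 2D. arXiv:2303.16298.

[5] *A. Ben-Tal, M. Kočvara, A. Nemirovski, and J. Zowe*: Free material design via semidefinite programming: the multiload case with contact conditions. SIAM J. Optim. *9* (1999), 813–832.

[6] *P. Beremlijski, J. Haslinger, M. Kočvara, and J. Outrata*: Shape optimization in contact problems with Coulomb friction. SIAM J. Optim. *13* (2002), 561–587.

[7] *H. Brezis, E. Lieb*: A relation between pointwise convergence of functions and convergence of functionals. Proc. Amer. Math. Soc. *88* (1983), 486–490.

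[8] *M. Camar-Eddine, P. Seppecher*: Determination of the closure of the set of elasticity functionals. Arch. Ration. Mech. Anal. *170* (2003), 211–245.

[9] *D. C. Drucker*: Coulomb friction, plasticity, and limit loads. J. Appl. Mech. *21* (1954), 71–74.

[10] *C. Eck, J. Jarušek, and M. Krbec*: Unilateral Contact Problems. Variational Methods and Existence Theorems. Chapman & Hall/CRC, Boca Raton, 2005.

[11] *I. Ekeland, R. Temam*: Convex Analysis and Variational Problems. North-Holland, Amsterdam, 1976.

[12] *P. Gidoni, A. DeSimone*: On the genesis of directional friction through bristle-like mediating elements. arXiv:1602.05611.

[13] *P. Hild*: Non-unique slipping in the Coulomb friction model in two-dimensional linear elasticity. Quart. J. Mech. Appl. Math. *57* (2004), 225–235.

[14] *Y. Kanno*: Exploiting Lagrange duality for topology optimization with frictionless unilateral contact. arXiv:2011.07732.

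[15] *C. Licht, G. Michaille*: A modelling of elastic adhesive bonded joints. Adv. Math. Sci. Appl. *7* (1997), 711–740.

[16] *J.-L. Lions, E. Magenes*: Non-Homogeneous Boundary Value Problems and Applications I. Springer-Verlag, Berlin, 1972.

[17] *J. Mach*: Finite element analysis of free material optimization problem. Appl. Math. *49* (2004), 285–307.

[18] *G. W. Milton, A. V. Cherkaev*: Which elasticity tensors are realizable? J. Eng. Mater. Technol. *117* (1995), 483–493.

[19] *J. Nečas, J. Jarušek, and J. Haslinger*: On the solution of the variational inequality to the Signorini problem with small friction. Boll. Un. Mat. Ital. B (5) *17* (1980), 796–811.

[20] *J. Nečas, I. Hlaváček*: Mathematical Theory of Elastic and Elasto-Plastic Bodies: An Introduction. Elsevier, Amsterdam, 1981.

[21] *M. Thbaut, L. De Lorenzis*: An associated model of Coulomb friction based on the real area of contact. arXiv:2610.08535.
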